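\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\covol}{covol}

\title{On the singularity probability of random Bernoulli group matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a finite group of order $n$, and let $r$ be the smallest degree of a nontrivial rational representation of $G$. For every fixed probability parameter in $(0,1)$, a random Bernoulli $G$-matrix is shown to be singular with probability $n^{-(1/2+o(1))r}$ whenever $r\to\infty$ and $r=n^{o(1)}$. This covers the alternating groups and the simple classical groups of unbounded rank. When $r$ is at least a fixed power of $n$, a stretched exponential upper bound is proved.
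\end{abstract}

\section{Introduction}

The singularity problem for random matrices with independent entries is now well understood. Kahn, Koml\'os and Szemer\'edi \cite{KKS} obtained an exponential bound for $n\times n$ sign matrices, Tikhomirov \cite{Tik} found the exponential rate, and Hu, Song and Wu \cite{HSW} recently announced the asymptotic formula $(2+o(1))n^22^{-n}$. For structured matrices, in which a single row determines all the others, much less is known.

Following earlier bounds of Meckes \cite{Mec1}, Miller \cite{Mil} determined the asymptotic singularity probability of circulant Bernoulli matrices. If the smallest prime divisor $p$ of $n$ is fixed, the probability has order $n^{-(p-1)/2}$. Circulant matrices are the group matrices of cyclic groups, and Miller's proof starts from the fact that their determinant splits into linear forms. In this paper we study the problem for all finite groups. Equivalently, we ask how likely a dense random Cayley digraph is to have the eigenvalue zero.

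The limiting spectra of random group matrices were studied by Meckes \cite{Mec2} for abelian groups and by Adamczak \cite{Ada} in general, but such results do not address singularity. For a non-abelian group of order $n$, the factors of the group determinant are themselves determinants, of size up to $\sqrt n$, with dependent rows. The closest earlier results concern $d\times d$ matrices with \emph{independent} entries, uniform on the integers in $[-T,T]$. Katznelson \cite{Kat} showed that their singularity probability has order $T^{-d}\log T$ for fixed $d\geq2$, and Karingula and Lovett \cite{KL} proved the bound $T^{-cd}$ uniformly in $d$.

Let $P_q(G)$ be the probability that the matrix $(f(gh^{-1}))_{g,h\in G}$ is singular, where the $f(g)$ are independent, equal to $1$ with probability $q$ and to $0$ otherwise. Let $r(G)$ be the smallest degree of a nontrivial irreducible representation of $G$ over $\Q$. For a cyclic group, $r(G)=p-1$. Our main result shows that $r(G)$ takes over the role of the smallest prime divisor.

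\begin{thm}\label{thm:main}
Let $q\in(0,1)$ be fixed. There are $c,C,n_0>0$, depending only on $q$, such that the following holds for every group $G$ of order $n\geq n_0$, with $r=r(G)$.
\begin{enumerate}
\item If $r\leq n^c$, then
\[
12^{-r}\,n^{-r/2}\leq P_q(G)\leq n\,(r\log n)^{Cr}\,n^{-r/2}.
\]
\item If $r>n^c$, then $12^{-r}n^{-r/2}\leq P_q(G)\leq\exp(-n^{c/10})$.
\end{enumerate}
In particular, along any sequence of groups with $r\to\infty$ and $r=n^{o(1)}$,
\[
P_q(G)=n^{-(1/2+o(1))r}.
\]
\end{thm}

Finite subgroups of $\mathrm{GL}_r(\Q)$ have order bounded in terms of $r$, so the condition $r\to\infty$ says exactly that the smallest index of a proper subgroup tends to infinity. For simple groups we obtain the following.

\begin{cor}\label{cor:simple}
Let $q\in(0,1)$ be fixed. For the alternating groups,
\[
P_q(A_k)=(k!)^{-k/2+O(1)}.
\]
Along any sequence of finite simple classical groups whose rank tends to infinity, $\log P_q(G)\sim-\frac12r(G)\log|G|$.
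\end{cor}

Signed matrices are treated in Corollary \ref{cor:signed}. Theorem \ref{thm:main} does not determine the rate when $r$ is a fixed power of $n$, as happens for $\mathrm{PSL}_2(p)$. Its lower bound does show that the decay for these groups is only stretched exponential in $n$. For bounded $r$, the two bounds differ by a factor $n^{1+o(1)}$.

There are two main steps. For a representation of small degree, we find a substitute for the integer rows of a matrix with independent entries: Proposition \ref{prop:column} provides a short vector which all the relevant matrices map into a well separated lattice. This makes it possible to adapt the least common denominator method of Rudelson and Vershynin \cite{RV} without losing the exponent $1/2$. For a representation of large degree, we count kernel vectors modulo a prime power, as in \cite{Hua,Woo}, and compare with a sparser random matrix, as in \cite{KKS}. The gain in this comparison usually comes from independent rows. Here it comes from irreducibility, through an entropy inequality.

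Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:lattice} contains the arithmetic part of the argument. Representations of small and large degree are treated in Sections \ref{sec:small} and \ref{sec:large}. The results are combined in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is fixed, $n=|G|$ is sufficiently large, and implicit constants may depend on $q$.

The matrix $(f(gh^{-1}))$ represents left multiplication by $\sum_gf(g)g$ on $\Q G$. Hence it is singular if and only if $\rho(f)=\sum_gf(g)\rho(g)$ is singular for some irreducible rational representation $(V,\rho)$. We write
\[
P_q(V,G)=\PP[\rho(f)\text{ is singular}].
\]
For the trivial representation this equals $(1-q)^n$. Until Section \ref{sec:main}, $V$ is a fixed nontrivial irreducible rational representation of degree $D$, and we often write $gv$ for $\rho(g)v$.

We recall some standard facts from \cite[Chapter 12]{Ser}. The complexification of $V$ consists of $s$ copies of each of $\kappa$ distinct irreducible representations of a common degree $d$. The algebra $\DD=\End_G(V)$ is a division algebra of dimension $\delta=\kappa s^2$. The algebra $\A=\rho(\Q G)$ is simple, and as a left module it is isomorphic to $V^m$, where $m=d/s=D/\delta$. Put $\Delta=\dim\A=mD\leq D^2$.

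Fix a rational $G$-invariant inner product on $V$. The real spans $\A_\R$ and $\DD_\R$ are closed under adjoints, and each is the commutant of the other in $\End(V_\R)$. We use $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|$ for the operator norm. For $z\in\A_\R$ let $y_z(g)=\Tr(z\rho(g))$. Schur orthogonality gives
\begin{equation}\label{eq:schur}
\sum_{g\in G}y_z(g)^2=\frac nm|z|^2.
\end{equation}
The ring $\Lambda=\rho(\Z G)$ is a lattice in $\A$, generated by vectors of length $\sqrt D$ with integer inner products. So its nonzero elements have length at least $1$, and $\covol\Lambda\leq D^{\Delta/2}$.

If a lattice has rank $k$ and minimal distance $\lambda$, then a ball of radius $R$ contains at most $(1+2R/\lambda)^k$ of its points. By Minkowski's theorem its covolume is at least $(\lambda/\sqrt k)^k$.

For a function $y:G\to\R/\Z$ define
\[
\En(y)=\sum_{g\in G}\bigl(1-\cos2\pi y(g)\bigr)\geq8\sum_{g\in G}\operatorname{dist}(y(g),\Z)^2.
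\]
Let $\mu_0=q(1-q)$. Since $|1-q+qe^{2\pi ix}|^2=1-2\mu_0(1-\cos2\pi x)$, we have
\begin{equation}\label{eq:char}
\Bigl|\E\,e^{2\pi i\sum_gf(g)y(g)}\Bigr|\leq e^{-\mu_0\En(y)}.
\end{equation}

The next lemma shows that a character with small $\En$ respects all short relations. Arguments of this kind appear in \cite{Kon,KLP}.

\begin{lem}\label{lem:short}
Let $G$ act on an abelian group $B$ by automorphisms, and let $\beta\in B$. Suppose that for all $g_1,\dots,g_k\in G$, two of the $2^k$ subset sums of $g_1\beta,\dots,g_k\beta$ coincide. Let $\psi:B\to\R/\Z$ be a homomorphism, let $y(g)=\psi(g\beta)$, and let $\tilde y:G\to[-\frac12,\frac12]$ be a lift of $y$. If $\En(y)<n/(16k^4)$, then $\sum_ga_g\tilde y(g)=0$ for every $a\in\Z^G$ with $\sum_ga_g\,g\beta=0$ and $\sum_g|a_g|\leq k$.
\end{lem}

\begin{proof}
Choose $g_1,\dots,g_{2k}$ independently and uniformly. Call $i$ redundant if $g_i\beta$ is a combination of the preceding terms with coefficients in $\{0,\pm1\}$. The terms with non-redundant indices have distinct subset sums, so there are fewer than $k$ of them. Hence some fixed $i$ is redundant with probability at least $\frac12$. By invariance under left multiplication, this remains true conditionally on $g_i=g$, for any $g$. If $i$ is redundant, then $|\tilde y(g_i)|\leq\sum_{j<i}|\tilde y(g_j)|$. Taking conditional expectations, we get
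\[
|\tilde y(g)|\leq\frac{4k}n\sum_{h\in G}|\tilde y(h)|\leq4k\sqrt{\En(y)/n}<\frac1k.
\]
Thus $\sum_ga_g\tilde y(g)$ is an integer of absolute value less than $1$.
\end{proof}

\section{Nearly integral matrix coefficients}\label{sec:lattice}

In view of (\ref{eq:char}), we need to know when $y_z$ is close to an integer valued function. We first show that $z$ must then be near a lattice which is not much finer than $\Lambda$.

\begin{lem}\label{lem:M}
There is a lattice $\M\subset\A$ with the following properties.
\begin{enumerate}
\item $\Lambda\M\Lambda=\M$, and $\M$ contains every order of $\A$ which contains $\Lambda$.
\item $[\M:\Lambda]\leq(2D)^{5\Delta}$.
\item If $z\in\A_\R$ and $\En(y_z)\leq t\leq n(2D)^{-25}$, then $\operatorname{dist}(z,\M)\leq\sqrt{mt/n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $k=(2D)^5$, and call $a\in\Z^G$ a short relation if $\rho(a)=0$ and $\sum|a_g|\leq k$. Let $U'\subset\Q^G$ be the space orthogonal to all short relations. It contains $U=\{y_z:z\in\A\}$. Write $U'=U\oplus U''$ orthogonally. All three spaces are invariant under left and right translations.

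Any $2\Delta$ distinct elements of $G$ support a nonzero short relation. Indeed, let $J=4D^3$. Their combinations with coefficients in $\{0,\dots,J\}$ have at most $(1+4\Delta J\sqrt D)^\Delta<(1+J)^{2\Delta}$ images in $\Lambda$, and $2\Delta J\leq k$. So no $2\Delta$ coordinates are independent on $U'$, and $\Delta':=\dim U'<2\Delta$.

Let $\M$ consist of those $z$ for which $y_z$ is the orthogonal projection to $U$ of an element of $U'\cap\Z^G$. It is invariant under multiplication by $\rho(G)$ on both sides, and it contains every $z$ for which $y_z$ is integer valued. Elements of an order have integer trace, so part 1 follows.

The matrix of the orthogonal projection onto $U'$ has constant diagonal $\Delta'/n$. Hence $y(g)^2\leq(\Delta'/n)|y|^2$ for $y\in U'$, and $U'\cap\Z^G$ has minimal distance at least $\sqrt{n/\Delta'}$. Consequently
\[
\covol(U'\cap\Z^G)\geq n^{\Delta'/2}(2\Delta)^{-2\Delta}.
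\]
The projection onto $U''$ is multiplication by a central idempotent of $\Q G$, so its matrix has entries in $\frac1n\Z$. The dual lattice of $U''\cap\Z^G$ is the projection of $\Z^G$, and therefore lies in $\frac1n(U''\cap\Z^G)$. This gives $\covol(U''\cap\Z^G)\leq n^{(\Delta'-\Delta)/2}$. Dividing the two bounds and using (\ref{eq:schur}), we obtain $\covol\M\geq(2\Delta)^{-2\Delta}$. Thus $[\M:\Lambda]\leq D^{\Delta/2}(2D^2)^{2\Delta}$, which proves part 2.

Finally, $2^k>(1+2k\sqrt D)^\Delta$, so Lemma \ref{lem:short} applies with $B=\Lambda$, $\beta=1$ and $\psi(a)=\Tr(za)$. Under the hypothesis of part 3, it shows that the lift $\tilde y$ of $y_z\bmod1$ lies in $U'_\R$. Then $y_z-\tilde y\in U'\cap\Z^G$, and the projection of this function to $U$ is within $|\tilde y|\leq\sqrt t$ of $y_z$. Now apply (\ref{eq:schur}).
\end{proof}

Next we prove an integral analogue of Flanders' theorem \cite{Fla} on spaces of matrices of bounded rank. For lattices $X,Y$ and a bilinear map $b:X\times Y\to\Q/\Z$, let $I(b)$ be the index of its kernel in $X$. This is also the index of its kernel in $Y$.

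\begin{lem}\label{lem:flanders}
Let $\mathcal B$ be an additive group of bilinear maps $X\times Y\to\Q/\Z$, with $I(b)\leq I$ for all $b\in\mathcal B$. Then there are sublattices $X'\subset X$ and $Y'\subset Y$, each of index at most $I^2$, such that every $b\in\mathcal B$ vanishes on $X'\times Y'$.
\end{lem}

\begin{proof}
We may assume that $I=I(b_0)>1$ for some $b_0\in\mathcal B$, and use induction on $I$. Let $X_1\subset X$ and $Y_1\subset Y$ be the kernels of $b_0$. Given $b\in\mathcal B$, let $b_1$ be its restriction to $X_1\times Y_1$, and let $N,N'\subset X$ be the kernels of $b$ and $b+b_0$.

The group $N\cap N'$ lies in $X_1$ and in the kernel of $b_1$, so $[X:N\cap N']\geq I\cdot I(b_1)$. Since $b$ and $b+b_0$ agree on $X\times Y_1$, we have $b(N+N',Y_1)=0$, so $[X:N+N']\geq I(b_1)$. Therefore
\[
I^2\geq[X:N][X:N']=[X:N\cap N'][X:N+N']\geq I\cdot I(b_1)^2.
\]
Thus $I(b_1)\leq\sqrt I$ for every $b$. By induction, suitable $X',Y'$ exist with index at most $I$ in $X_1,Y_1$.
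\end{proof}

The point of the following proposition is that its bound is polynomial in $D$ and does not depend on the group.

\begin{prop}\label{prop:column}
There is a nonzero real multiple $x_0$ of a vector of $V$ such that $|x_0|\leq(2D)^{41}$ and the lattice $\LL=\M x_0$ has minimal distance at least $1$.
\end{prop}

\begin{proof}
Choose a maximal order $\OO\supset\Lambda$ of $\A$ and an $\OO$-invariant full lattice $L\subset V$, with dual lattice $L^*$. For $z\in\M$, define $b_z(x,x')=\langle zx,x'\rangle\bmod1$ on $L\times L^*$. Then $I(b_z)=[L:\{x\in L:zx\in L\}]$.

For every prime $\ell$, the order $\OO\otimes\Z_\ell$ is maximal, and two lattices over it are isomorphic if they span isomorphic $\A\otimes\Q_\ell$-modules \cite[Sections 11 and 18]{Rei}. So $L^m$ and $\OO$ are isomorphic left $\OO$-modules at every prime. Since $z\Lambda\subset\M$ and $\OO\subset\M$, it follows that
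\begin{align*}
I(b_z)^m&=[\OO:\{a\in\OO:za\in\OO\}]\\
&\leq[\OO:\Lambda]\,[\Lambda:\{a\in\Lambda:za\in\Lambda\}]\leq[\M:\Lambda]^2.
\end{align*}
Hence $I(b_z)\leq(2D)^{10D}$. By Lemma \ref{lem:flanders}, all the $b_z$ vanish on a product of sublattices of index at most $(2D)^{20D}$. As $\covol L\cdot\covol L^*=1$, Minkowski's theorem gives nonzero $x,x'\in V$ with
\[
|x||x'|\leq(2D)^{41},\qquad\langle\M x,x'\rangle\subset\Z.
\]
If $0\neq\xi\in\M x$, then the orbit of $\xi$ lies in $\M x$ and spans $V$. So some $\langle g\xi,x'\rangle$ is a nonzero integer, and $|\xi||x'|\geq1$. Take $x_0=|x'|x$.
\end{proof}

Note that $\LL$ is $G$-invariant, and that the orbit of each of its nonzero vectors spans $V_\R$.

\section{Bounds on $P_q(V,G)$ for small degree}\label{sec:small}

\begin{prop}\label{prop:small}
There is a constant $C_1\geq3$, depending only on $q$, such that
\[
P_q(V,G)\leq(D\log n)^{C_1D}n^{-D/2}.
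\]
\end{prop}

Put $K=2D\log n$. We may assume that $n\geq K^{100}$, since otherwise the bound is trivial. Put
\[
\eta=K^{44}/\sqrt n\leq K^{-6}.
\]

\begin{defn}
A vector $v\in V_\R$ is \emph{regular} if $|v|\leq2$ and $\frac Dn\sum_g\langle gv,w\rangle^2\geq\frac14|w|^2$ for all $w\in V_\R$. It is \emph{$(T,\tau)$-resonant} if $|\theta v-\xi|\leq\tau$ for some $\xi\in\LL\setminus\{0\}$ and some $\theta\in\DD_\R$ with $\|\theta\|\leq T$.
\end{defn}

If $v$ is regular and $\theta\in\DD_\R$, then $|\theta v|^2=\frac1n\sum_g|\theta gv|^2\geq|\theta|^2/(4D)$. Hence
\begin{equation}\label{eq:theta}
\|\theta\|\leq2\sqrt D\,|\theta v|.
\end{equation}

\begin{lem}\label{lem:ball}
Let $\frac14\leq T\leq n^D$. If $v$ is regular and not $(T,\eta)$-resonant, then
\[
\PP\bigl[|\rho(f)v|\leq K^{46}/T\bigr]\leq K^{O(D)}(T\sqrt n)^{-D}.
\]
\end{lem}

\begin{proof}
For $w\in V_\R$, let $z=z(w)\in\A_\R$ be defined by $\Tr(za)=\langle av,w\rangle$ for all $a\in\A_\R$. Then $y_z(g)=\langle gv,w\rangle$ and $|z|\leq|v||w|$. The orthogonal projection $\Pi$ onto $\DD_\R v$ commutes with $\DD_\R$, so it lies in $\A_\R$. From $\Tr(\Pi za)=\langle a\Pi v,w\rangle=\Tr(za)$ we get $\Pi z=z$. Thus the image of $z$ lies in $\DD_\R v$.

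Let $R=T/K^{46}$. By Fourier inversion and (\ref{eq:char}), the probability in question is at most
\[
e^\pi\,\E\,e^{-\pi R^2|\rho(f)v|^2}\leq e^\pi R^{-D}\int_{V_\R}e^{-\pi|w|^2/R^2}e^{-\mu_0\En(y_{z(w)})}\,dw.
\]
The $w$ with $|w|>RK^2$ or $\En(y_z)>K^3$ contribute
\[
O\bigl(2^{D/2}e^{-\pi K^4/2}+e^{-\mu_0K^3}\bigr)\leq e^{-K^2}\leq(T\sqrt n)^{-D}.
\]

For any other $w$, Lemma \ref{lem:M} gives $z'\in\M$ with $|z-z'|\leq\sqrt{mK^3/n}$. Suppose that $z'\neq0$. Then $\xi=z'gx_0$ is a nonzero vector of $\LL$ for some $g$. Write $zgx_0=\theta v$ with $\theta\in\DD_\R$. Since $|x_0|\leq K^{41}$, we have $|\theta v-\xi|\leq\eta$, and (\ref{eq:theta}) gives $\|\theta\|\leq4\sqrt D\,RK^{43}\leq T$. This contradicts the hypothesis on $v$.

So $z'=0$. By (\ref{eq:schur}), $\sum_g\langle gv,w\rangle^2\leq K^3$, and regularity gives $|w|^2\leq4DK^3/n$. These $w$ contribute at most $K^{O(D)}R^{-D}n^{-D/2}$.
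\end{proof}

\begin{lem}\label{lem:volume}
If $0<\tau\leq T$, the set of $(T,\tau)$-resonant vectors of length at most $2$ has volume at most $K^{O(D)}T^\delta\tau^{D-\delta}$.
\end{lem}

\begin{proof}
The ball $\{\|\theta\|\leq T\}$ in $\DD_\R$ has a $\tau$-net of size at most $(3T/\tau)^\delta$. It therefore suffices to prove, for each fixed $\theta\in\DD_\R$, that
\[
\vol\{v:|v|\leq2,\ \operatorname{dist}(\theta v,\LL\setminus\{0\})\leq3\tau\}\leq K^{O(D)}\tau^D.
\]
Let $S=(\theta\theta^*+\tau^2)^{1/2}\in\DD_\R$, and let $\sigma_1,\dots,\sigma_D$ be the singular values of $\theta$. For a given $\xi$, the set $\{v:|v|\leq2,\ |\theta v-\xi|\leq3\tau\}$ lies in a box with sides $\min(4,6\tau/\sigma_i)$. Its volume is therefore at most $(9\tau)^D/\det S$. The set is empty unless $|S^{-1}\xi|\leq5$.

Let $\lambda$ be the minimal distance of the $G$-invariant lattice $S^{-1}\LL$. The orbit of a shortest vector spans $V_\R$, so
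\[
\lambda^D\geq\covol(S^{-1}\LL)\geq D^{-D/2}/\det S.
\]
The number of nonzero $\xi\in\LL$ with $|S^{-1}\xi|\leq5$ is zero if $\lambda>5$. Otherwise it is at most $(15/\lambda)^D\leq(15\sqrt D)^D\det S$. Multiplying by the volume of the box proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Since $V$ is nontrivial, $\E\rho(f)=0$. Applying Hoeffding's inequality to each entry, we see that $\|\rho(f)\|\leq K^2\sqrt n$ outside an event of probability at most $2D^2e^{-2K^2}\leq n^{-D}$.

Suppose that this norm bound holds and that $\rho(f)x=0$, where $0\neq x\in V$. The operator $\Phi=\frac Dn\sum_g(gx)(gx)^*$ lies in $\DD$ and is positive definite. Put $v_0=\Phi^{-1/2}x$. Then $\frac Dn\sum_g(gv_0)(gv_0)^*$ is the identity. Hence $|v_0|=1$, and $|\theta v_0|=|\theta|/\sqrt D$ for $\theta\in\DD_\R$. The space $\DD_\R v_0$ has dimension $\delta$ and lies in the kernel of $\rho(f)$.

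Consider the scales $\frac12,1,2,4,\dots$ not exceeding $n^D$. The vector $v_0$ is not $(\frac12,2\eta)$-resonant, because $\LL$ has minimal distance at least $1$. Let $T$ be the largest scale for which $v_0$ is not $(T,2\eta)$-resonant. Having fixed a choice of $x$ for each $f$, let $\mathcal P_T$ be the event that this procedure produces the scale $T$.

On $\mathcal P_T$, consider the vectors
\[
v=\alpha v_0+u,\qquad\alpha\in\DD_\R,\quad|\alpha-1|\leq\tfrac14,\quad u\perp\DD_\R v_0,\quad|u|\leq\eta/T.
\]
They form a set of volume at least $(4D)^{-D}(\eta/T)^{D-\delta}$. Each satisfies $|\rho(f)v|\leq K^{46}/T$ and has the following properties.
\begin{enumerate}
\item It is regular, because $|v-v_0|\leq1/(2\sqrt D)$.
\item It is not $(T/2,\eta)$-resonant. Otherwise the identity $\theta v=\theta\alpha v_0+\theta u$ would make $v_0$ $(T,2\eta)$-resonant.
\item Unless $T$ is the last scale, it is $(3T,5\eta)$-resonant. Indeed, $v_0$ is then $(2T,2\eta)$-resonant, $\theta v_0=\theta\alpha^{-1}(v-u)$, and $\|\alpha^{-1}\|\leq\frac43$.
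\end{enumerate}
Let $\Omega_T$ be the deterministic set of all vectors with these three properties. By Fubini's theorem and Lemma \ref{lem:ball},
\begin{align*}
\PP[\mathcal P_T]\,(4D)^{-D}(\eta/T)^{D-\delta}
&\leq\int_{\Omega_T}\PP\bigl[|\rho(f)v|\leq K^{46}/T\bigr]\,dv\\
&\leq K^{O(D)}(\eta/T)^D\vol\Omega_T.
\end{align*}
Thus $\PP[\mathcal P_T]\leq K^{O(D)}(\eta/T)^\delta\vol\Omega_T$. If $T$ is not the last scale, this is at most $K^{O(D)}\eta^D$ by Lemma \ref{lem:volume}. For the last scale, $\eta/T\leq n^{-D}$ and $\vol\Omega_T\leq4^D$. Summing over the $O(K)$ scales gives $P_q(V,G)\leq K^{O(D)}n^{-D/2}$.
\end{proof}

The power $n^{-D/2}$ also appears in a lower bound.

\begin{lem}\label{lem:lower}
If $\rho(G)$ has even order, then $P_q(V,G)\geq(12\sqrt n)^{-D}$.
\end{lem}

\begin{proof}
Let $\iota\in\rho(G)$ be an involution, and let $L\subset V$ be a $G$-invariant full lattice. Its shortest vectors span $V$, so one of them, say $u$, is not fixed by $\iota$. Put $v=u-\iota u$, so that $\iota v=-v$. Partition $G$ into pairs $(h,h')$ with $\rho(h')=\rho(h)\iota$. Then $\rho(f)v=Z-Z'$, where $Z=\sum f(h)hv$ and $Z'=\sum f(h')hv$ are independent and identically distributed in $L$.

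Since $\E|Z-\E Z|^2\leq n|u|^2/2$, with probability at least $\frac12$ the vector $Z$ lies in a fixed ball of radius $\sqrt n|u|$. This ball contains at most $(3\sqrt n)^D$ points of $L$. By the Cauchy--Schwarz inequality, $\PP[Z=Z']\geq\frac14(3\sqrt n)^{-D}$.
\end{proof}

\section{Bounds on $P_q(V,G)$ for large degree}\label{sec:large}

Proposition \ref{prop:small} gives nothing once $D$ exceeds a small power of $n$. The remaining representations are covered by the next result.

\begin{prop}\label{prop:large}
Let $0<\gamma\leq\frac1{10}$. If $D\geq n^\gamma$ and $n\geq n_0(q,\gamma)$, then
\[
P_q(V,G)\leq\exp(-n^{\gamma/9}).
\]
\end{prop}

Let $\ell\nmid n$ be an odd prime. Choose an irreducible $\Q_\ell G$-submodule $V'$ of $V\otimes\Q_\ell$ and a $G$-invariant full $\Z_\ell$-lattice $L\subset V'$. Since $\ell\nmid n$, the module $\bar L=L/\ell L$ is irreducible \cite[Section 15.5]{Ser}. Its endomorphisms form a field $\F$ with $\ell^h$ elements, where $h=\dim_{\Q_\ell}\End_G(V')$. Moreover $\bar L\cong\F^d$, and $\F_\ell G$ maps onto $\End_\F(\bar L)$. Writing $N=dh$ for the rank of $L$, we thus have
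\begin{equation}\label{eq:room}
Nd\leq n.
\end{equation}
If $\ell\equiv1\pmod n$, then $h=1$ by Brauer's theorem on splitting fields.

For a finite subgroup $W\subset(\R/\Z)^G$ and $\mu>0$, put
\[
\Theta_\mu(W)=\sum_{y\in W}e^{-\mu\En(y)}.
\]
For $v\in L\setminus\ell L$ and $b\geq1$, let $W_b(v)$ be the group of functions $g\mapsto\psi(gv)$, where $\psi$ runs over the homomorphisms $L/\ell^bL\to\R/\Z$. The orbit of $v$ generates $L$, so $W_b(v)$ is isomorphic to the dual of $L/\ell^bL$, with $G$ acting by left translations. Using the Haar probability measure on $L$, set
\[
Z_b(\mu)=\int_{L\setminus\ell L}\Theta_\mu(W_b(v))\,dv.
\]

\begin{lem}\label{lem:moment}
For every $b\geq1$, we have $P_q(V,G)\leq2\ell^{-hb}Z_b(\mu_0)$.
\end{lem}

\begin{proof}
If $\rho(f)$ is singular, then $\rho(f)a=0$ for some nonzero $a\in\A$. The simple algebra $\A$ acts faithfully on $V'$, so $\rho(f)$ has a nonzero kernel in $V'$. This kernel is a vector space over $\End_G(V')$, and so has dimension at least $h$ over $\Q_\ell$. Therefore $\rho(f)$ kills at least $\ell^{hb}/2$ classes in $L/\ell^bL$ which are nonzero modulo $\ell$. On the other hand, Fourier inversion and (\ref{eq:char}) give
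\[
\PP[\rho(f)v\in\ell^bL]\leq\ell^{-bN}\Theta_{\mu_0}(W_b(v)).
\]
So the expected number of such classes is at most $Z_b(\mu_0)$.
\end{proof}

The function $e^{-\mu\En}$ is the characteristic function of a random vector $f_\mu\in\Z^G$. The coordinates of $f_\mu$ are independent, each being the difference of two independent Poisson variables of mean $\mu/2$. In particular, the sum of $e^{-\mu\En}$ over any coset of $W$ is at most $\Theta_\mu(W)$.

\begin{lem}\label{lem:prime}
Suppose that $\mu d\geq b\ell^2\log(n\ell)$. Then $\Theta_\mu(W_1(v))\leq2$ for every $v\in L\setminus\ell L$, and $Z_b(\mu)\leq2\ell^{hb^2}$.
\end{lem}

\begin{proof}
Let $U\subset(\frac1\ell\Z/\Z)^G$ be a subspace invariant under left translations, of dimension $1\leq u\leq bN$. Choose a set $I$ of $u$ coordinates which are independent on $U$. Each translate $gI$ has the same property, and $\En(y)$ is the average over $g$ of $\frac nu\sum_{x\in gI}(1-\cos2\pi y(x))$. By convexity of the exponential function,
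\[
\Theta_\mu(U)\leq\bigl(1+\ell e^{-8\mu n/(u\ell^2)}\bigr)^u\leq2,
\]
where we used $u\leq n$ and $n/u\geq d/b$, the latter by (\ref{eq:room}). This includes the first claim.

By Fourier inversion, $Z_b(\mu)$ is at most the expected size of the kernel of $\rho(f_\mu)$ on $L/\ell^bL$. That kernel has size at most the $b$th power of the size of the kernel on $\bar L$. Hence
\[
Z_b(\mu)\leq\sum_{v_1,\dots,v_b\in\bar L}\PP[\rho(f_\mu)v_i=0\text{ for all }i].
\]
If the tuple has rank $k$ over $\F$, its orbit generates a subgroup of $\bar L^b$ of order $\ell^{kN}$. The characters of this subgroup give a space $U$ of dimension $kN$, so the probability is $\ell^{-kN}\Theta_\mu(U)\leq2\ell^{-kN}$. At most $\ell^{kN}$ tuples have a given space of $\F$-linear relations of codimension $k$. Since $\F^b$ has at most $\ell^{hb^2}$ subspaces, the second claim follows.
\end{proof}

The next lemma is the comparison which replaces independence of rows. Its use of a dilated summand follows an idea from entropic sumset theory; see \cite{GMT}. We write $H$ for Shannon entropy. Recall that a random element $Y$ of a finite set $W\subset(\R/\Z)^G$ satisfies
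\begin{equation}\label{eq:gibbs}
H(Y)-\mu\,\E\,\En(Y)\leq\log\sum_{y\in W}e^{-\mu\En(y)},
\end{equation}
with equality when its law is proportional to $e^{-\mu\En}$.

\begin{lem}\label{lem:growth}
Let $1\leq j\leq N/2$ and $\mu=\mu_0/(2j+2\ell^2)$. Write $W_i=W_i(v)$, and suppose that $\Theta_\mu(W_1)\leq2$. Then for every $i\geq2$,
\[
\Theta_{\mu_0}(W_i)\leq2\,\Theta_{\mu_0}(W_{i-1})+2^{1-j/4}\,\Theta_\mu(W_i).
\]
\end{lem}

\begin{proof}
Multiplication by $\ell$ on $W_i$ has kernel $W_1$ and image $W_{i-1}$. The quotient $\bar W=W_i/W_{i-1}$ is an irreducible $\F_\ell G$-module of dimension $N$. Let $Y,Y_1,\dots,Y_j$ be independent elements of $W_i$ with law proportional to $e^{-\mu_0\En}$, and denote images in $\bar W$ by bars. This law is invariant under $G$ and under negation. We may assume that $\Theta_{\mu_0}(W_i)>2\Theta_{\mu_0}(W_{i-1})$, which means that $\PP[\bar Y\neq0]>\frac12$.

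The orbit of any nonzero $x\in\bar W$ contains a basis. Averaging over translates of this basis shows that $gx$ lies outside a given subspace of dimension at most $N/2$ for at least half of all $g$. So each $\bar Y_k$ enlarges the span of its predecessors with probability at least $\frac14$. We may multiply the $Y_k$ by independent random signs without changing their law, and signed sums of linearly independent vectors are distinct. Conditioning on the $Y_k$, we obtain
\[
H(\bar Y_1+\dots+\bar Y_j)\geq(\log2)\,\E\dim\operatorname{span}(\bar Y_1,\dots,\bar Y_j)\geq\tfrac j4\log2.
\]

Put $t=\E\,\En(Y)$ and $S=\ell Y+Y_1+\dots+Y_j$. Applying (\ref{eq:gibbs}) with parameter $\mu_0/2\geq\mu$ on each coset of $W_1$ gives $H(Y\mid\ell Y)\leq\log2+\mu_0t/2$. Since $\bar S$ is a function of $Y_1,\dots,Y_j$,
\begin{align*}
H(S)&\geq H(\bar S)+H(S\mid Y_1,\dots,Y_j)=H(\bar S)+H(\ell Y)\\
&\geq(\tfrac j4-1)\log2+H(Y)-\mu_0t/2.
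\end{align*}
The quantity $\E\,\En$ is subadditive over independent symmetric summands, because $1-xy\leq(1-x)+(1-y)$ for $x,y\leq1$. Also $\En(\ell y)\leq\ell^2\En(y)$. Hence $\mu\,\E\,\En(S)\leq\mu(j+\ell^2)t=\mu_0t/2$. By (\ref{eq:gibbs}),
\[
\log\Theta_\mu(W_i)\geq(\tfrac j4-1)\log2+H(Y)-\mu_0t=(\tfrac j4-1)\log2+\log\Theta_{\mu_0}(W_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Suppose first that $d>n^{\gamma/2}$. Let $\ell\geq5$ be the least prime not dividing $6n$, so that $\ell=O(\log n)$. Put
\[
b=\max\bigl(1,\lfloor d^{1/4}h^{-1/2}\rfloor\bigr),\qquad j=\lceil d^{2/3}\rceil,\qquad\mu=\frac{\mu_0}{2j+2\ell^2}.
\]
Then $b\leq d^{1/4}\leq2hb$ and $j\leq N/2$. Since $\mu d/b$ is at least a constant times $d^{1/12}$, Lemma \ref{lem:prime} applies with any $i\leq b$ in place of $b$. In particular, $Z_1(\mu_0)\leq2$. If $b\geq2$, then $hb^2\leq\sqrt d$, and Lemmas \ref{lem:prime} and \ref{lem:growth} give, for $2\leq i\leq b$,
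\[
Z_i(\mu_0)\leq2Z_{i-1}(\mu_0)+2^{2-j/4}\ell^{\sqrt d}\leq2Z_{i-1}(\mu_0)+1.
\]
In either case $Z_b(\mu_0)\leq2^{b+1}$. By Lemma \ref{lem:moment},
\[
P_q(V,G)\leq4(2/5)^{hb}\leq4(2/5)^{n^{\gamma/8}/2}\leq\exp(-n^{\gamma/9}).
\]

Now suppose that $d\leq n^{\gamma/2}$. By Linnik's theorem, the least prime congruent to $1$ modulo $M$ is at most $M^{O(1)}$. Taking $M=n\lceil\exp(n^{\gamma/4})\rceil$, we find a prime $\ell\equiv1\pmod n$ with $n^{\gamma/4}\leq\log\ell=O(n^{\gamma/4})$. Then $h=1$. Put $k=\lfloor n^\gamma\rfloor\leq D$, and note that $2^k>\ell^d=|\bar L|$.

We claim that $\En(y)\geq n/(16k^4)$ for every nonzero $y\in W_1(v)$. Let $U\subset\Q^G$ be the space orthogonal to all $a\in\Z^G$ with $\sum a_g\,gv\in\ell L$ and $\sum|a_g|\leq k$. It is invariant under left translations. Any $k$ distinct elements of $G$ support a nonzero such $a$, so $\dim U<k\leq D$. Hence $U$ has no constituent isomorphic to $V$.

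Let $\frac1n\sum_x\varepsilon_xx$ be the central idempotent of $\Q G$ belonging to $V$. Here $\varepsilon_x=\varepsilon_{x^{-1}}\in\Z$, and the idempotent annihilates $U$ and acts as the identity on $L$. If $y(g)=\psi(gv)$ satisfies $\En(y)<n/(16k^4)$, then $\tilde y\in U$ by Lemma \ref{lem:short}. Thus $\sum_x\varepsilon_x\tilde y(xg)=0$ for every $g$. Modulo $1$ this says that $ny=0$. Since also $\ell y=0$, we get $y=0$, which proves the claim.

As $k^5\leq\sqrt n$, it follows that $\Theta_{\mu_0}(W_1(v))\leq1+2^ke^{-\mu_0n/(16k^4)}\leq2$. Lemma \ref{lem:moment} with $b=1$ now gives $P_q(V,G)\leq4/\ell\leq\exp(-n^{\gamma/9})$.
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the lower bound, let $(V,\rho)$ be a nontrivial irreducible rational representation of degree $r$. If $\rho(G)$ has even order, apply Lemma \ref{lem:lower}.

Otherwise $\rho(G)$ is solvable by the Feit--Thompson theorem \cite{FT}, so it has a quotient of prime order $p$. It also contains an element of order $p$, whose characteristic polynomial is divisible by the $p$th cyclotomic polynomial. Hence $p-1\leq r$. The $G$-matrix is singular whenever $f$ has equal sums on the $p$ fibres of the map $G\to\Z/p\Z$, since every nontrivial character of this quotient then vanishes at $f$. This is the event used in \cite{Mil}. Let $\phi$ be the binomial mass function with parameters $n/p$ and $q$. The event has probability
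\[
\sum_k\phi(k)^p\geq\Bigl(\sum_k\phi(k)^2\Bigr)^{p-1}\geq(12\sqrt n)^{-r}.
\]
Here we used Jensen's inequality, and then the Chebyshev and Cauchy--Schwarz inequalities as in Lemma \ref{lem:lower}.

For the upper bounds, we sum $P_q(V,G)$ over the at most $n$ irreducible rational representations. Put $\gamma=1/(4C_1)$ and $c=\gamma/10$. For large $n$, the function
\[
F(D)=(D\log n)^{C_1D}n^{-D/2}
\]
is decreasing on $[1,n^\gamma]$. Suppose that $r\leq n^c$. By Proposition \ref{prop:small}, every nontrivial $V$ of degree at most $n^\gamma$ contributes at most $F(r)$. By Proposition \ref{prop:large}, every $V$ of larger degree contributes at most $\exp(-n^{\gamma/9})\leq n^{-r/2}\leq F(r)$. The same bound holds for the trivial representation. Thus $P_q(G)\leq nF(r)$.

If $r>n^c$, apply Proposition \ref{prop:large} with $c$ in place of $\gamma$ to every nontrivial $V$. This gives $P_q(G)\leq n\exp(-n^{c/9})\leq\exp(-n^{c/10})$. The last assertion of the theorem follows by taking logarithms in part 1.
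\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
For $k\geq7$ we have $r(A_k)=k-1$, so $r\log(r\log n)=O(\log n)$. Part 1 of Theorem \ref{thm:main} gives the first claim. For a simple classical group of rank $k$, the action on the projective space of the natural module shows that $r\leq n^{O(1/k)}$. Moreover $r\to\infty$, because the group embeds in $\mathrm{GL}_r(\Q)$ and its order tends to infinity.
\end{proof}

Finally, let $P_q^+(G)$ be the singularity probability of the signed $G$-matrix, whose entries are $2f(gh^{-1})-1$.

\begin{cor}\label{cor:signed}
Let $q\in(0,1)$ be fixed. If $q\neq\frac12$ or $n$ is odd, then Theorem \ref{thm:main} holds with $P_q^+(G)$ in place of $P_q(G)$. If $q=\frac12$, then along any sequence of groups of even order $n\to\infty$ with $r(G)\geq4$,
\[
P_{1/2}^+(G)\sim\sqrt{\frac2{\pi n}}.
\]
\end{cor}

\begin{proof}
For nontrivial $V$ we have $\rho(2f-1)=2\rho(f)$, so only the contribution of the trivial representation changes. It becomes $\PP[\sum_gf(g)=n/2]$. This is zero for odd $n$ and exponentially small in $n$ for $q\neq\frac12$, and in these cases the proof of Theorem \ref{thm:main} is unchanged. In the remaining case it is asymptotic to $\sqrt{2/(\pi n)}$. When $r\geq4$, the nontrivial representations together contribute at most $nF(4)+\exp(-n^{c/10})=n^{-1+o(1)}$.
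\end{proof}

\end{document}
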